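# Coderivatives and Lipschitzian Stability of Extended Trust Region Subproblems under Right-Hand Side Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the KKT point set map of the extended trust region subproblem (eTRS) when the objective is fixed and only the radius and the right-hand sides of the linear constraints vary. All results assume linear independence of the active constraint gradients. For an arbitrary quadratically constrained quadratic program, we give a necessary and sufficient condition for the Lipschitz-like property under right-hand side perturbations. The reference point need not be isolated or locally optimal. The property follows from any Hölder-like estimate of order greater than 1/2, and it forces the multiplier and the objective value to be locally single-valued. Single-valued Lipschitz dependence on the right-hand side alone is equivalent to strong regularity. For eTRS with an arbitrary number of linear constraints, deciding the Lipschitz-like property is coNP-complete, although it takes polynomial time when the objective is perturbed as well.

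*2020 Mathematics Subject Classification.* 90C31, 49J53, 90C20, 90C60.

*Key words and phrases.* trust region subproblem, right-hand side perturbation, Mordukhovich coderivative, Lipschitz-like property, strong regularity.

## 1. Introduction

A basic instance of quadratically constrained quadratic programming (QCQP) is the extended trust region subproblem

$$\min\ \tfrac12x^TQx+q^Tx\quad\text{subject to}\quad \|x\|\le r,\quad a_i^Tx+b_i\le0\ \ (i=1,\dots,m), \tag{ET}$$

where $Q$ is symmetric and $r>0$. For $m=1$, Tran [16] estimated the coderivatives of the normal cone mapping of the feasible region, whose parameters are $(r,b)$. The stability results of [16], however, perturb $(Q,q)$ together with $(r,b)$. We ask what happens when only the region moves. When are the KKT points Lipschitz stable in $(r,b)$, and what does this imply about stability in the other data?

Much is known when the linear term of the objective is among the parameters. Lee and Yen [9] and Qui and Yen [13] treated the trust region subproblem, and Huyen, Yao and Yen [7] treated one smooth constraint. Dontchev and Rockafellar [2] proved that the Lipschitz-like property of a canonically perturbed KKT system is equivalent to Robinson's strong regularity [14]. Ma and Sun [10] extended this to $C^2$-cone reducible sets, and Ouyang and Milzarek [12] characterized the corresponding implication for definable prox-regular subdifferentials.

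If the objective is fixed, the parameterization is not ample in the sense of [3], and the equivalence fails. For example, the solution set of a linearly constrained convex quadratic program is Lipschitz in the right-hand side on its domain, whether or not it is a singleton (Klatte and Thiere [8]). The closest general results known to us are those of Gfrerer and Outrata [5, 6], which give sufficient conditions for non-ample parameterizations through directional coderivatives.

We obtain a necessary and sufficient condition for the problem

$$\min\ f(x)\quad\text{subject to}\quad g_i(x)\le\beta_i\ \ (i\in I), \tag{QP}$$

where $I$ is finite, $f$ and the $g_i$ are polynomials of degree at most two on $\mathbb R^n$, and $\beta$ is the only parameter. Let $S(\beta)$ be the set of KKT points. At a point satisfying the linear independence constraint qualification (LICQ), we prove the following.

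- $S$ is Lipschitz-like exactly when a curvature condition (C1) and a smoothness condition (C2) hold. This is also equivalent to a Hölder-like estimate of some order greater than $1/2$ (Theorem 4.4).
- In that case $S(\beta)$ may be a continuum, but the multiplier and the objective value are locally single-valued (Theorem 5.2).
- If in addition the sets $S(\beta)$ are locally at most countable, the KKT system is strongly regular (Theorem 5.3).
- For (ET) with $m=1$, at an isolated KKT point with nonzero objective gradient, the Lipschitz-like property in the two scalars $(r,b)$ is equivalent to strong regularity (Corollary 6.3).
- For (ET) with $m$ part of the input, deciding the Lipschitz-like property in $(r,b)$ is coNP-complete, even for convex objectives (Theorem 6.5).

Section 2 fixes the notation. Section 3 computes the coderivatives of $S$ under (C2). Section 4 proves the characterization, and Section 5 derives its consequences. Section 6 returns to (ET).

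## 2. Preliminaries

We write $\widehat N$ and $N$ for the Fréchet and Mordukhovich normal cones (see [11]). The Fréchet coderivative of a multifunction $S$ is

$$\widehat D^*S(\beta,x)(x^*)=\{y:(y,-x^*)\in\widehat N((\beta,x);\operatorname{gph}S)\},$$

and the Mordukhovich coderivative $D^*S$ is defined in the same way with $N$.

We call $S$ *Hölder-like of order* $\alpha\in(0,1]$ around $(\bar\beta,\bar x)\in\operatorname{gph}S$ if there are $\ell>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar\beta$ such that

$$\operatorname{dist}(x,S(\beta'))\le\ell\|\beta-\beta'\|^\alpha\qquad(\beta,\beta'\in V,\ x\in S(\beta)\cap U).$$

The case $\alpha=1$ is the *Lipschitz-like* property. For a locally closed graph, it is equivalent to $D^*S(\bar\beta,\bar x)(0)=\{0\}$ by the Mordukhovich criterion [11, Theorem 4.10].

For (QP), put $Q=\nabla^2f$, $Q_i=\nabla^2g_i$ and $G(x,\lambda)=\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)$. Then

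$$S(\beta)=\{x:\ g(x)\le\beta,\ \ G(x,\lambda)=0\text{ and }\langle\lambda,\beta-g(x)\rangle=0\text{ for some }\lambda\ge0\}.$$

**Throughout, $\bar x\in S(\bar\beta)$ and LICQ holds at $\bar x$.** Inactive constraints play no role locally, so we delete them and assume $g(\bar x)=\bar\beta$. All constructions below take place near $\bar x$.

Let $A(x)$ be the Jacobian of $g$, and put $A=A(\bar x)$ and $a_i=\nabla g_i(\bar x)$. A subscript $J\subset I$ selects rows or components. The analytic function

$$\lambda(x):=-(A(x)A(x)^T)^{-1}A(x)\nabla f(x)$$

satisfies, for every vector $\lambda$,

$$\lambda(x)-\lambda=-(A(x)A(x)^T)^{-1}A(x)G(x,\lambda). \tag{2.1}$$

It therefore gives the multiplier at each KKT point. Put

$$\bar\lambda=\lambda(\bar x),\qquad P=\{i:\bar\lambda_i>0\},\qquad H=Q+\sum_i\bar\lambda_iQ_i,\qquad\mu(u)=\nabla\lambda(\bar x)u.$$

Since the data are quadratic,

$$G(x,\bar\lambda)=H(x-\bar x). \tag{2.2}$$

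For $P\subset J\subset I$, define

$$\begin{aligned}
M_J&=\{x:\nabla f(x)\in\operatorname{span}\{\nabla g_i(x):i\in J\}\},\\
T_J&=\{u:Hu\in\operatorname{span}\{a_i:i\in J\}\},\\
K_J&=\ker H\cap\ker A_J.
\end{aligned}$$

On $M_J$ we have $G(x,\lambda(x))=0$, and $\lambda(x)$ is supported in $J$. For $u\in T_J$, (2.1) and (2.2) give

$$Hu+A^T\mu(u)=0,\qquad\mu_i(u)=0\quad(i\notin J). \tag{2.3}$$

We use the usual Lyapunov–Schmidt reduction. Let $\pi_J(x)$ be the orthogonal projection onto $\ker A_J(x)$. Then $M_J$ is the zero set of

$$\rho_J(x):=\pi_J(x)\nabla f(x)=\pi_J(x)H(x-\bar x).$$

The derivative $\nabla\rho_J(\bar x)=\pi_J(\bar x)H$ has kernel $T_J$ and range $Y_J:=\ker A_J\cap K_J^\perp$. Hence

$$\dim T_J=|J|+\dim K_J,\qquad T_J^\perp=H(\ker A_J). \tag{2.4}$$

By the implicit function theorem, $\widetilde M_J:=\{x:\rho_J(x)\perp Y_J\}$ is an analytic manifold near $\bar x$, with tangent space $T_J$ at $\bar x$. It contains $M_J$, and

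$$\operatorname{dist}(x,\widetilde M_J)=O(\|\rho_J(x)\|). \tag{2.5}$$

Call a set $J$ with $P\subset J\subset I$ *admissible* if there is $u^J\in T_J$ such that $\mu_i(u^J)>0$ for all $i\in J\setminus P$. We fix one such $u^J$ for each admissible $J$. The set $P$ is admissible, and adding the vectors $u^J$ shows that unions of admissible sets are admissible. Thus every $E\supset P$ contains a largest admissible set $J(E)$. Put $J^*=J(I)$.

Our two conditions are the following.

**(C1)** $\langle Hu,u\rangle>0$ whenever $u\in T_{J^*}$, $A_Pu=0$ and $Hu\ne0$.

**(C2)** For every admissible $J$, the set $M_J$ is, near $\bar x$, a submanifold of dimension $\dim T_J$. Equivalently, $M_J=\widetilde M_J$ near $\bar x$.

**Lemma 2.1.** *Let $P\subset E\subset I$.*

(a) *If $B\subset E$ is admissible, $u\in T_E$, and $\mu_i(u)\ge0$ for $i\in E\setminus B$, then $B\cup\operatorname{supp}\mu(u)$ is admissible.*

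(b) *For $J=J(E)$, there is $v\in K_J$ with $\langle a_i,v\rangle<0$ for all $i\in E\setminus J$.*

*Proof.* For (a), use $u+tu^B$ with $t$ large. If (b) fails, Gordan's theorem gives a nonzero $\nu\ge0$ with

$$\sum_{i\in E\setminus J}\nu_ia_i\in K_J^\perp=\operatorname{range}H+\operatorname{span}\{a_i:i\in J\}.$$

Then $\mu_{E\setminus J}(u)=\nu$ for some $u\in T_E$, and (a) contradicts the maximality of $J$. □

## 3. Fréchet and Mordukhovich coderivatives of $S(\cdot)$

The first lemma shows that, under (C2), only admissible sets occur as supports of nearby multipliers.

**Lemma 3.1.** *Assume (C2). There is $c>0$ such that the following hold for all $(x,\lambda)$ near $(\bar x,\bar\lambda)$ with $\lambda\ge0$, where $E=\operatorname{supp}\lambda$ and $J=J(E)$.*

(a) *$\sum_{i\in E\setminus J}\lambda_i\le c\|G(x,\lambda)\|$. In particular, $E$ is admissible if $G(x,\lambda)=0$.*

(b) *There is $x'\in M_J$ with $\lambda(x')\ge0$ and $\|x'-x\|\le c\|G(x,\lambda)\|$.*

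*Proof.* There are finitely many sets $E$, so fix one. Put $\varepsilon=\|G(x,\lambda)\|$ and $\delta=\sum_{i\in E\setminus J}\lambda_i$. We have

$$\rho_J(x)=\pi_J(x)\Big(G(x,\lambda)-\sum_{i\in E\setminus J}\lambda_i\nabla g_i(x)\Big). \tag{3.1}$$

By (C2) and (2.5), $\operatorname{dist}(x,M_J)=O(\varepsilon+\delta)$.

Take $v$ from Lemma 2.1(b). Since $\pi_J(x)v\to v$ as $x\to\bar x$, (3.1) gives

$$\langle v,\rho_J(x)\rangle\ge c_1\delta-\|v\|\varepsilon$$

with a constant $c_1>0$. The function $\langle v,\rho_J(\cdot)\rangle$ vanishes on $M_J$, and its gradient at $\bar x$ is $Hv=0$. By the mean value theorem,

$$|\langle v,\rho_J(x)\rangle|\le o(1)\operatorname{dist}(x,M_J)\le o(1)(\varepsilon+\delta).$$

Thus $\delta=O(\varepsilon)$, which proves (a).

Consequently there is $x''\in M_J$ with $x''-x=O(\varepsilon)$, and (2.1) gives $\lambda(x'')=\lambda+O(\varepsilon)$. Take a smooth vector field tangent to $M_J$ and equal to $u^J$ at $\bar x$. Along its flow near $\bar x$, the functions $\lambda_i$ with $i\in J\setminus P$ increase at a rate bounded away from zero. Those with $i\in P$ stay positive, and the others vanish. Following the flow from $x''$ for a time $O(\varepsilon)$ produces $x'$. □

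Let $B$ be admissible, $B\subset E\subset I$ and $J=J(E)$. Under (C2), write $T_xM_J$ for the tangent space at $x\in M_J$, and put

$$C_{B,E}(x)=\{u\in T_xM_J:\langle\nabla\lambda_i(x),u\rangle\ge0\ \ (i\in J\setminus B)\},$$

$$\Omega_{B,E}(x)(x^*)=\{y\in\mathbb R^I:\ y_{I\setminus E}=0,\ \ y_{E\setminus B}\le0,\ \ A(x)^Ty-x^*\in C_{B,E}(x)^\circ\},$$

where $^\circ$ denotes the polar cone. In particular, $C_{B,E}(\bar x)=\{u\in T_J:\mu_{J\setminus B}(u)\ge0\}$.

**Lemma 3.2.** *Assume (C2). Let $(\beta,x)\in\operatorname{gph}S$ be near $(\bar\beta,\bar x)$, and put $B=\operatorname{supp}\lambda(x)$ and $E=\{i:g_i(x)=\beta_i\}$. Then*

$$\widehat D^*S(\beta,x)(x^*)=\Omega_{B,E}(x)(x^*).$$

*Proof.* Use the slack $z=\beta-g(x)$ as a coordinate in place of $\beta$. The graph becomes

$$\Gamma=\{(z',x'):x'\in M_I,\ z'\ge0,\ \lambda(x')\ge0,\ \langle z',\lambda(x')\rangle=0\},$$

and the covector $(y,-x^*)$ becomes $(y,A(x)^Ty-x^*)$. With $J=J(E)$, put

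$$Z=\{z'\ge0:z'_B=0\},\qquad X=\{x'\in M_J:\lambda_{J\setminus B}(x')\ge0\}.$$

At points of $\Gamma$ near $(z,x)$, the support of the multiplier lies between $B$ and $E$. It is admissible by Lemma 3.1, so it lies in $J$. Hence, near $(z,x)$,

$$(Z\times\{x\})\cup(\{z\}\times X)\subset\Gamma\subset Z\times X.$$

It follows that $\widehat N((z,x);\Gamma)=\widehat N(z;Z)\times\widehat N(x;X)$.

The first factor gives the conditions on $y_{I\setminus E}$ and $y_{E\setminus B}$. The vector field in the proof of Lemma 3.1 is a strictly feasible direction for the inequalities defining $X$ in $M_J$. So the tangent cone to $X$ at $x$ is $C_{B,E}(x)$, and the second factor is its polar. □

**Theorem 3.3.** *Under LICQ and (C2),*

$$D^*S(\bar\beta,\bar x)(x^*)=\bigcup_{B\text{ admissible},\ B\subset E\subset I}\Omega_{B,E}(\bar x)(x^*).$$

*Proof.* Fix $(B,E)$ and $J=J(E)$. As $x\to\bar x$ in $M_J$, the cones $C_{B,E}(x)$ converge to $C_{B,E}(\bar x)$, because the tangent spaces converge and $u^J$ satisfies the limiting inequalities strictly. Their polars converge as well [15, Corollary 11.35]. The inclusion "$\subset$" follows from Lemma 3.2 by passing to a subsequence on which $(B,E)$ is constant.

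Conversely, let $y\in\Omega_{B,E}(\bar x)(x^*)$. Take a curve $x(t)$ in $M_B$ with $x(0)=\bar x$ and $\dot x(0)=u^B$. Put $\beta_i(t)=g_i(x(t))$ for $i\in E$, and $\beta_i(t)=g_i(x(t))+t$ otherwise. For small $t>0$, the point $x(t)$ belongs to $S(\beta(t))$, with multiplier support $B$ and active set $E$. Choose $\xi(t)\in C_{B,E}(x(t))^\circ$ converging to $A^Ty-x^*$. By Lemma 3.2,

$$y\in\widehat D^*S(\beta(t),x(t))\big(A(x(t))^Ty-\xi(t)\big).$$

Letting $t\downarrow0$ completes the proof. □

## 4. Lipschitzian stability

**Lemma 4.1.** *If (C1) and (C2) hold, then $S$ is Lipschitz-like around $(\bar\beta,\bar x)$.*

*Proof.* The graph is locally closed because $\lambda(\cdot)$ is continuous. By Theorem 3.3 and the Mordukhovich criterion, it suffices to show that each $y\in\Omega_{B,E}(\bar x)(0)$ vanishes.

The cone $C_{B,E}(\bar x)$ contains the subspace $T_P$, so $A^Ty\in T_P^\perp$. By (2.4), $A^Ty=Hw$ for some $w$ with $A_Pw=0$. Then $w\in T_E$, and $\mu(w)=-y$ is nonnegative on $E\setminus B$. Lemma 2.1(a) gives $\operatorname{supp}y\subset J(E)$. Hence $w\in C_{B,E}(\bar x)\subset T_{J^*}$, and

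$$\langle Hw,w\rangle=\langle A^Ty,w\rangle\le0.$$

By (C1), $Hw=0$. LICQ now gives $y=0$. □

For the converse we need an elementary fact of Newton polygon type.

**Lemma 4.2.** *Let $\psi$ be an analytic map near the origin of $\mathbb R^k\times\mathbb R^l$, let $p>0$, and let $\mathcal O\subset\mathbb R^k\times\mathbb R^l$ be nonempty and open. Suppose that for each $(v,d)\in\mathcal O$ there are $(v_s,d_s)\to(v,d)$ as $s\downarrow0$ with $\psi(sv_s,s^pd_s)=0$. Then $\psi$ vanishes near the origin.*

*Proof.* Give the two groups of variables weights $1$ and $p$. If the Taylor series of $\psi$ is nonzero, its terms of least weight $\omega$ form a nonzero polynomial $\psi_\omega$. Moreover, $s^{-\omega}\psi(sv,s^pd)\to\psi_\omega(v,d)$ locally uniformly. The hypothesis makes $\psi_\omega$ vanish on $\mathcal O$, a contradiction. □

**Lemma 4.3.** *If $S$ is Hölder-like of order $\alpha>1/2$ around $(\bar\beta,\bar x)$, then (C1) and (C2) hold. Moreover, every admissible $J$ satisfies*

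$$A_JT_J=\mathbb R^J,\qquad T_J\cap\ker A_J=K_J. \tag{4.1}$$

*Proof.* The two equalities in (4.1) are equivalent, by (2.4) and the inclusion $K_J\subset T_J\cap\ker A_J$.

Fix $p$ with $1/\alpha<p<2$, and fix a small $\eta>0$. For $\gamma\in\mathbb R^J$, let $S_J(\gamma)$ denote $S(\beta)$ with $\beta_J=\gamma$ and $\beta_i=\bar\beta_i+\eta$ for $i\notin J$. Near $\bar x$ the constraints outside $J$ are then inactive, so the points of $S_J(\gamma)$ near $\bar x$ lie in $M_J$. Since $p\alpha>1$, the hypothesis has the following consequence as $s\downarrow0$.

($*$) If $z_s\in S_J(\gamma_s)$, $(\gamma_s,z_s)\to(\bar\beta_J,\bar x)$ and $\gamma'_s-\gamma_s=O(s^p)$, then there are $x_s\in S_J(\gamma'_s)$ with $x_s-z_s=o(s)$.

We prove (4.1) and the local equality $M_J=\widetilde M_J$ by induction over the admissible sets.

*Step 1: $J=P$.* Let $v\in K_P$ and $d\in\mathbb R^P$, and put $z_s=\bar x+sv$. By (2.2), $G(z_s,\bar\lambda)=0$. Thus $z_s\in S_P(g_P(z_s))$, where $g_P(z_s)=\bar\beta_P+O(s^2)$. By ($*$), there are points

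$$x_s=\bar x+sv+o(s)\quad\text{in }S_P(\bar\beta_P+s^pd).$$

Their multipliers are positive on $P$, so $g_P(x_s)=\bar\beta_P+s^pd$.

Since $x_s\in\widetilde M_P$, the vector $x_s-\bar x$ is within $O(s^2)$ of $T_P$. Hence $s^pd$ is within $O(s^2)$ of $A_PT_P$. As $p<2$, we get $d\in A_PT_P$, which proves (4.1).

It follows that $x\mapsto(\operatorname{proj}_{K_P}(x-\bar x),\,g_P(x)-\bar\beta_P)$ is an analytic chart of $\widetilde M_P$ with values in $K_P\times\mathbb R^P$. In this chart the zeros $x_s$ of $\rho_P$ have coordinates $(sv+o(s),s^pd)$. By Lemma 4.2, $\rho_P$ vanishes on $\widetilde M_P$ near $\bar x$.

*Step 2: the linear structure for $J\ne P$.* Let $B$ be maximal among the admissible proper subsets of $J$, and put $R=J\setminus B$. The subspace $\mu_R(T_J)$ contains a strictly positive vector. If its dimension were at least two, it would contain a nonzero nonnegative vector with a zero component. Lemma 2.1(a) would then give an admissible set strictly between $B$ and $J$. So $\mu_R(T_J)$ is a line.

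The kernel of $\mu_R$ on $T_J$ is $T_B$. Using (4.1) for $B$, we can therefore choose $w$ with

$$T_J=T_B\oplus\mathbb Rw,\qquad A_Bw=0,\qquad\nu:=\mu_R(w)>0,\qquad\sum_{i\in R}\nu_i=1.$$

Put $\sigma=\langle Hw,w\rangle$. By (2.3), for all $u\in T_B$ and $\tau\in\mathbb R$,

$$\langle Hu,w\rangle=0,\qquad\langle\mu(w),A(u+\tau w)\rangle=-\sigma\tau. \tag{4.2}$$

Parametrize $\widetilde M_J$ analytically over its tangent space by

$$\varphi(u,\tau)=\bar x+u+\tau w+O(\|u\|^2+\tau^2),\qquad(u,\tau)\in T_B\times\mathbb R.$$

*Step 3: the induction step.* Let $d>0$, and let $u\in T_B$ satisfy $\mu_i(u)>0$ for $i\in B\setminus P$. Such $u$ form a nonempty open subset of $T_B$. By the induction hypothesis, there are $z_s\in M_B$ with $z_s=\bar x+su+O(s^2)$. Then $\lambda(z_s)\ge0$, so $z_s\in S_J(g_J(z_s))$.

Lower each right-hand side indexed by $R$ by $ds^p$. By ($*$), we obtain KKT points

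$$x_s=\varphi(u_s,\tau_s),\qquad u_s=su+o(s),\qquad\tau_s=o(s).$$

Since $\lambda(x_s)=\bar\lambda+s\mu(u)+o(s)$, their multipliers are positive on $B$. Hence

$$g_B(x_s)=g_B(z_s),\qquad g_i(x_s)\le g_i(z_s)-ds^p\quad(i\in R).$$

We also have $g(x_s)-g(z_s)=A(u_s-su+\tau_sw)+O(s^2)$. Taking the inner product with $\mu(w)$ and using (4.2), we obtain

$$\sigma\tau_s+O(s^2)=\sum_{i\in R}\nu_i\big(g_i(z_s)-g_i(x_s)\big)\ge ds^p. \tag{4.3}$$

On the other hand,

$$0\le\lambda_R(x_s)=\tau_s\nu+O(s^2). \tag{4.4}$$

If $\sigma\le0$, then (4.4) gives $\sigma\tau_s\le O(s^2)$, contrary to (4.3). Hence $\sigma>0$.

Now (4.3) and (4.4) show that $\lambda_R(x_s)>0$ for small $s$. All constraints in $R$ are therefore active at $x_s$, and the inequality in (4.3) is an equality. Thus $\tau_s/s^p\to d/\sigma$. Lemma 4.2, applied to $\rho_J\circ\varphi$, gives $M_J=\widetilde M_J$ near $\bar x$.

To prove (4.1), suppose that $A_J(u+\tau w)=0$ with $u\in T_B$. Then $\tau=0$ by (4.2). So $u\in T_B\cap\ker A_B=K_B$, and consequently $u\in K_J$. This completes the induction and proves (C2).

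*Step 4: proof of (C1).* Take a maximal chain of admissible sets from $P$ to $J^*$, and let $w_1,\dots,w_k$ be the vectors from Step 2 along this chain. Each lies in $\ker A_P$ and satisfies $\langle Hw_j,w_j\rangle>0$. By (4.2), $\langle Hw_i,w_j\rangle=0$ for $i<j$.

By (4.1) for $P$, every $u\in T_{J^*}\cap\ker A_P$ has the form $u=v+\sum_j\tau_jw_j$ with $v\in K_P$. Then

$$\langle Hu,u\rangle=\sum_j\tau_j^2\langle Hw_j,w_j\rangle.$$

This is positive unless $u=v$, in which case $Hu=0$. □

Lemmas 4.1 and 4.3 give the main result.

**Theorem 4.4.** *Let $\bar x$ be a KKT point of (QP) at $\bar\beta$ satisfying LICQ. The following are equivalent:*

(i) *$S$ is Lipschitz-like around $(\bar\beta,\bar x)$;*

(ii) *$S$ is Hölder-like of some order $\alpha>1/2$ around $(\bar\beta,\bar x)$;*

(iii) *(C1) and (C2) hold.*

**Example 4.5.** The threshold $1/2$ is sharp. Minimize $\frac12(x_2-1)^2$ over the disc $\|x\|\le r$ in $\mathbb R^2$. The KKT set is $\{(0,r)\}$ for $r\le1$, and $[-\sqrt{r^2-1},\sqrt{r^2-1}]\times\{1\}$ for $r\ge1$. Around $\bar r=1$ and $\bar x=(0,1)$, it is Hölder-like of order $1/2$ but not Lipschitz-like.

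## 5. Multipliers and perturbations of the objective

**Lemma 5.1.** *Let $S$ be Lipschitz-like around $(\bar\beta,\bar x)$, and let $J$ be admissible. There is an analytic map $\Lambda_J$ such that $\lambda(x)=\Lambda_J(g_J(x))$ for $x\in M_J$ near $\bar x$. In particular,*

$$\nabla\Lambda_J(\bar\beta_J)A_Ju=\mu(u)\qquad(u\in T_J). \tag{5.1}$$

*Proof.* By (C2) and (4.1), $g_J$ is a submersion on $M_J$, with fibers of dimension $\dim K_J$. It suffices to show that $\nabla\lambda$ vanishes along these fibers.

For $x\in M_J$, put $H(x)=Q+\sum_i\lambda_i(x)Q_i$. Since $\rho_J(\cdot)=\pi_J(\cdot)G(\cdot,\lambda(x))$, we have $\nabla\rho_J(x)=\pi_J(x)H(x)$. The kernel of this map contains $T_xM_J$. By lower semicontinuity of rank it has dimension at most $\dim T_J$, so it equals $T_xM_J$.

The count in (2.4), made at $x$, now shows that $\ker H(x)\cap\ker A_J(x)$ has dimension $\dim K_J$. This subspace lies in the tangent space of the fiber through $x$, so the two coincide. Thus $H(x)u=0$ for every $u$ tangent to the fiber. Differentiating $G(x,\lambda(x))=0$ in the direction $u$ and using LICQ gives $\nabla\lambda(x)u=0$. □

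**Theorem 5.2.** *Assume LICQ, and let $S$ be Lipschitz-like around $(\bar\beta,\bar x)$. There are neighborhoods $U$ of $\bar x$ and $V$ of $\bar\beta$, and a constant $c$, with the following properties.*

(a) *For $\beta\in V$, all points of $S(\beta)\cap U$ have the same multiplier $\hat\lambda(\beta)$ and the same objective value $\vartheta(\beta)$. The map $\hat\lambda$ is Lipschitz, and $\vartheta$ is differentiable with $\nabla\vartheta=-\hat\lambda$.*

(b) *Let $\beta\in V$, and let $\xi\in\mathbb R^n$ be small. Every KKT point $x\in U$ of (QP) with objective $f-\langle\xi,\cdot\rangle$ satisfies $\operatorname{dist}(x,S(\beta))\le c\|\xi\|$.*

*Proof.* (a) Suppose that there are $\beta_k\to\bar\beta$ and $x_k,x_k'\in S(\beta_k)$, both tending to $\bar x$, with

$$\delta_k:=\|\lambda(x_k')-\lambda(x_k)\|>0.$$

We may assume that $B=\operatorname{supp}\lambda(x_k)$ and $B'=\operatorname{supp}\lambda(x_k')$ do not depend on $k$. Both sets are admissible by Lemma 3.1. The vector $d_k=g(x_k')-g(x_k)$ is nonpositive on $B$, nonnegative on $B'$, and zero on $P$.

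We first show that $(d_k)_B=O(\delta_k)$. The components of $\lambda(x_k')$ outside $B$ are $O(\delta_k)$, so $\rho_B(x_k')=O(\delta_k)$. By (C2) and (2.5), $x_k'$ is within $O(\delta_k)$ of $M_B$. Lemma 5.1 then gives

$$\Lambda_B(g_B(x_k'))-\Lambda_B(g_B(x_k))=O(\delta_k). \tag{5.2}$$

Consider $h(\gamma)=\langle Au^B,\Lambda_B(\gamma)\rangle$. For $u\in T_B$, (5.1) and (2.3) give

$$\langle\nabla h(\bar\beta_B),A_Bu\rangle=-\langle Hu,u^B\rangle=\langle\mu(u^B),Au\rangle.$$

By (4.1), $\nabla h(\bar\beta_B)=\mu_B(u^B)$, which is positive on $B\setminus P$. The mean value theorem, the signs of $d_k$, and (5.2) now yield $(d_k)_B=O(\delta_k)$. By symmetry, $(d_k)_{B'}=O(\delta_k)$.

The set $J=B\cup B'$ is admissible, and $x_k,x_k'\in M_J$. Along a subsequence, $(d_k)_J/\delta_k$ converges. By (4.1), its limit is $A_Ju$ for some $u\in T_J$, and $A_Pu=0$. By Lemma 5.1,

$$(\lambda(x_k')-\lambda(x_k))/\delta_k\to\mu(u).$$

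Thus $\|\mu(u)\|=1$ and $Hu\ne0$. The signs of $d_k$ give $\langle\lambda(x_k')-\lambda(x_k),d_k\rangle\ge0$. Dividing by $\delta_k^2$ and passing to the limit, we get $\langle Hu,u\rangle\le0$. This contradicts (C1), so the multiplier is locally unique.

The sets $S(\beta)\cap U$ are nonempty for $\beta$ near $\bar\beta$, and $\hat\lambda$ is Lipschitz, because $S$ is Lipschitz-like and $\lambda(\cdot)$ is smooth.

Now let $x\in S(\beta)\cap U$ and $x'\in S(\beta')\cap U$ have multipliers $\lambda,\lambda'$ and slacks $z,z'$. Expanding the Lagrangian at $x$ gives

$$f(x')-f(x)+\langle\lambda,\beta'-\beta\rangle=\tfrac12\langle H(x)(x'-x),x'-x\rangle+\langle\lambda,z'\rangle. \tag{5.3}$$

If $\beta'=\beta$, then $\lambda'=\lambda$. Hence $H(x)(x'-x)=G(x',\lambda)-G(x,\lambda)=0$ and $\langle\lambda,z'\rangle=0$, so $f(x')=f(x)$.

In general, choose $x,x'$ with $x'-x=O(\|\beta'-\beta\|)$. Since

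$$0\le\langle\lambda,z'\rangle\le-\langle\lambda'-\lambda,z'-z\rangle,$$

the right-hand side of (5.3) is $O(\|\beta'-\beta\|^2)$. Hence $\nabla\vartheta=-\hat\lambda$.

(b) The multiplier $\lambda$ of $x$ satisfies $G(x,\lambda)=\xi$ and is near $\bar\lambda$ by (2.1). Take $x'$ from Lemma 3.1(b), and put $\beta'=\beta+g(x')-g(x)$. The slack is unchanged and $\operatorname{supp}\lambda(x')\subset\operatorname{supp}\lambda$, so $x'\in S(\beta')$. Both $x'-x$ and $\beta'-\beta$ are $O(\|\xi\|)$. The Lipschitz-like property gives the estimate. □

The KKT system is *strongly regular* at $(\bar x,\bar\lambda)$ if its canonically perturbed linearization has a single-valued Lipschitz local solution. We use three published facts.

- Strong regularity implies that the KKT pair is locally unique and Lipschitz in all coefficients of the problem [14, Section 2].
- It holds if $W=\begin{pmatrix}H&A_P^T\\-A_P&0\end{pmatrix}$ is nonsingular and the Schur complement of $W$ in $\begin{pmatrix}H&A^T\\-A&0\end{pmatrix}$ is positive definite [14, Theorem 3.1].
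- It holds if the map from $(\xi,\beta)$ to the KKT pairs of (QP) with objective $f-\langle\xi,\cdot\rangle$ is Lipschitz-like [2].

In the next theorem, the equivalence of (iii)–(v) is a form of this classical theory. The new part is that (i) and (ii), which involve only $\beta$, imply them.

**Theorem 5.3.** *Under LICQ, the following are equivalent:*

(i) *$S$ is Lipschitz-like around $(\bar\beta,\bar x)$, and for some neighborhood $U$ of $\bar x$ the sets $S(\beta)\cap U$ are at most countable for all $\beta$ near $\bar\beta$;*

(ii) *$S$ has a single-valued Lipschitz localization around $(\bar\beta,\bar x)$;*

(iii) *$\langle Hu,u\rangle>0$ for every nonzero $u\in T_I\cap\ker A_P$;*

(iv) *the KKT system is strongly regular at $(\bar x,\bar\lambda)$;*

(v) *the KKT point set is Lipschitz-like in $(\xi,\beta)$ around $((0,\bar\beta),\bar x)$.*

*Proof.* (i)⇒(iii). By Lemma 4.3, $\{x\in M_P:g_P(x)=\bar\beta_P\}$ is, near $\bar x$, a manifold of dimension $\dim K_P$. Near $\bar x$ it lies in the set $S_P(\bar\beta_P)$ from the proof of that lemma. Countability forces $K_P=\{0\}$. Then $K_{J^*}=\{0\}$, and Lemma 2.1(b) gives $J^*=I$. Thus (C1) becomes (iii).

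(iii)⇒(iv). If $W(u,\nu)=0$, then $u\in T_I\cap\ker A_P$ and $\langle Hu,u\rangle=0$. Hence $u=0$, and $\nu=0$ by LICQ. So $W$ is nonsingular.

Let $R=I\setminus P$ and $0\ne\zeta\in\mathbb R^R$. The Schur complement sends $\zeta$ to $-A_Ru$, where

$$Hu+A_P^T\nu+A_R^T\zeta=0,\qquad A_Pu=0.$$

Here $u\ne0$ by LICQ, so $\langle\zeta,-A_Ru\rangle=\langle Hu,u\rangle>0$.

Finally, by (2.1) the multiplier is a smooth function of $(x,\xi)$. The facts above therefore give (iv)⇔(v) and (iv)⇒(ii). The implication (ii)⇒(i) is immediate. □

**Example 5.4.** (a) *Degree two is needed.* Minimize $x_1^3/3-x_1x_2^2-x_2$ subject to $x_2\le\beta$. Near the origin, $S(\beta)=\{(\pm\beta,\beta)\}$ is finite and Lipschitz-like, with multipliers $1\pm2\beta^2$. So Theorems 5.2(a) and 5.3 fail for a cubic objective.

(b) *Slater's condition cannot replace LICQ in Theorem 5.3.* Project $(2,\varepsilon)$ onto $\{x\in\mathbb R^2:\|x\|\le r,\ x_1\le t\}$, with $(\varepsilon,r,t)$ near $(0,1,1)$. For $\varepsilon=0$, the solution $(\min\{r,t\},0)$ is Lipschitz in $(r,t)$. For $r=1$, $t<1$ and $\varepsilon/2\le\sqrt{1-t^2}\le\varepsilon$, the solution is $(t,\sqrt{1-t^2})$. Its derivative in $t$ is unbounded as $\varepsilon\downarrow0$. Thus (ii) holds and (v) fails.

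## 6. Application to the extended trust region subproblem

For spherical constraints and for convex problems, (C2) can be expressed by linear algebra.

**Lemma 6.1.** *Let $J$ be admissible.*

(a) *Suppose that $Q_i=\kappa_i\,\mathrm{Id}$ for $i\in J$. Then $M_J=\widetilde M_J$ near $\bar x$ if and only if $K_J=\{0\}$ or $\sum_{i\in J}\kappa_i\mu_i(u)=0$ for all $u\in T_J$.*

(b) *Suppose that $f$ and all $g_i$ are convex. Then $M_J=\widetilde M_J$ near $\bar x$ if and only if $K_J\subset\ker Q_i$ for all $i\in J$.*

*Proof.* We begin with two observations.

First, if $\rho_J(x)\perp K_J$ for all $x$ near $\bar x$, then $M_J=\widetilde M_J$ near $\bar x$. Indeed, for $x\in\widetilde M_J$ the vector $\rho_J(x)$ then lies in $\ker A_J(x)$ and is orthogonal to $Y_J\oplus K_J=\ker A_J$. It must vanish when $x$ is near $\bar x$.

Second, suppose that $M_J=\widetilde M_J$ near $\bar x$. On $M_J$ we have

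$$H(x-\bar x)+\sum_{i\in J}(\lambda_i(x)-\bar\lambda_i)\big(a_i+Q_i(x-\bar x)\big)=0.$$

Take the inner product with $v\in K_J$ and expand to second order along a curve in $M_J$. This gives

$$\sum_{i\in J}\mu_i(u)\langle v,Q_iu\rangle=0\qquad(v\in K_J,\ u\in T_J). \tag{6.1}$$

(a) Here (6.1) says that the product of the linear forms $\sum_i\kappa_i\mu_i(\cdot)$ and $\langle v,\cdot\rangle$ vanishes on $T_J$. If $v\ne0$, the second form is nonzero there because $v\in T_J$. This proves necessity.

If $K_J=\{0\}$, the first observation gives sufficiency. If the first form vanishes, then $G(\bar x+u,\bar\lambda+\mu(u))=0$ for all $u\in T_J$. So $M_J$ contains $\bar x+T_J$, which has the same dimension as $\widetilde M_J$.

(b) Replace $u$ by $u+v$ in (6.1). Since $\mu(v)=0$, we get $\sum_{i\in J}\mu_i(u)\langle v,Q_iv\rangle=0$. Convexity and $Hv=0$ imply $Q_iv=0$ for $i\in P$. Taking $u=u^J$ gives the same for $i\in J\setminus P$.

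Conversely, if $v\in K_J$ and $Q_iv=0$ for all $i\in J$, then $v\in\ker A_J(x)$ for every $x$. Hence $\langle v,\rho_J(x)\rangle=\langle v,H(x-\bar x)\rangle=0$, and the first observation applies. □

Write (ET) in the form (QP) with

$$g_0(x)=\tfrac12\|x\|^2,\qquad\beta_0=\tfrac12r^2,\qquad g_i(x)=a_i^Tx,\qquad\beta_i=-b_i.$$

The map $(r,b)\mapsto\beta$ is a local diffeomorphism. We have $a_0=\bar x$ and $H=Q+\bar\lambda_0\,\mathrm{Id}$, where $\bar\lambda_0=0$ if the ball constraint is inactive.

**Theorem 6.2.** *Let $\bar x$ be a KKT point satisfying LICQ.*

(a) *The KKT point set of (ET) is Lipschitz-like in $(r,b)$ around $((\bar r,\bar b),\bar x)$ if and only if (C1) holds and there is no admissible $J\ni0$ with*

$$K_J\ne\{0\},\qquad\bar x\in\operatorname{range}H+\operatorname{span}\{a_i:i\in J\setminus\{0\}\}. \tag{6.2}$$

(b) *If $f$ and all $g_i$ in (QP) are convex, then $S$ is Lipschitz-like around $(\bar\beta,\bar x)$ if and only if $K_J\subset\ker Q_i$ for every admissible $J$ and every $i\in J$.*

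*Proof.* Combine Theorem 4.4 with Lemma 6.1. In (a), the second relation in (6.2) says exactly that $\mu_0$ does not vanish identically on $T_J$. In (b), $H$ is positive semidefinite, so (C1) is automatic. □

For the problem considered in [16], the countability assumption of Theorem 5.3 can be replaced by an assumption on the unperturbed problem.

**Corollary 6.3.** *Let $m=1$, and let $\bar x$ be an isolated KKT point of (ET) at $(\bar r,\bar b)$ satisfying LICQ and $Q\bar x+q\ne0$. Then the KKT point set is Lipschitz-like in $(r,b)$ around this point if and only if the KKT system is strongly regular.*

*Proof.* Only the forward implication needs proof. Since $P\ne\emptyset$, we have $|I\setminus P|\le1$. Put $J=J^*$. The manifold $Z=\{x\in M_J:g_J(x)=\bar\beta_J\}$ has tangent space $K_J$ at $\bar x$, and $\lambda(\cdot)=\bar\lambda$ on $Z$ near $\bar x$ by Lemma 5.1.

If $J\ne I$, Lemma 2.1(b) gives a curve in $Z$ issuing from $\bar x$ along which the remaining constraint is inactive. Its points are KKT points, contrary to isolation. So $J=I$, and isolation gives $K_I=\{0\}$.

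If $I\setminus P=\{i\}$, admissibility of $I$ gives $a_i\in K_P^\perp$. Hence $K_P=K_I=\{0\}$ in all cases, and (C1) becomes Theorem 5.3(iii). □

**Example 6.4.** Isolation cannot be omitted. Take $n=3$, $Q=-\mathrm{Id}$, $q=0$, $a_1=e_3$, $(\bar r,\bar b)=(1,0)$ and $\bar x=e_1$. Then $H=0$, and Theorem 6.2(a) gives the Lipschitz-like property in $(r,b)$. For $q=\varepsilon e_2$ with $\varepsilon\ne0$, however, the equation $(\lambda_0-1)x+\varepsilon e_2+\lambda_1e_3=0$ has no solution with $x$ near $e_1$.

These data satisfy condition (vi) of [16, Theorem 5.3], so that condition is not sufficient as stated. No result of [16] is used in our proofs.

We finally determine the cost of testing stability. The reduction follows the idea behind the NP-completeness of degeneracy testing in linear programming [1].

**Theorem 6.5.** *Suppose that we are given rational data for (ET), with $n$ and $m$ part of the input, and a rational KKT point satisfying LICQ.*

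(a) *The Lipschitz-like property in $(Q,q,r,b)$ can be decided in polynomial time.*

(b) *Deciding the Lipschitz-like property in $(r,b)$ is coNP-complete, even when $Q$ is diagonal with entries in $\{0,1\}$.*

*Proof.* (a) The property implies Theorem 5.3(v) and follows from Theorem 5.3(iv). It is therefore equivalent to Theorem 5.3(iii), a definiteness test on a rational subspace.

(b) Admissibility is a linear feasibility problem. By Theorem 6.2(a), failure is certified by an admissible $J$ for which one of the following holds:

- $0\in J$ and (6.2) is satisfied;
- on $T_J\cap\ker A_P$, the form $\langle Hu,u\rangle$ is not positive semidefinite, or its kernel is not contained in $\ker H$.

Both can be checked by Gaussian elimination. So the problem is in coNP.

For hardness we use PARTITION [4]: given positive integers $c_1,\dots,c_N$ with $N\ge2$, decide whether $\sum_j\pm c_j=0$ for some choice of signs. In $\mathbb R^{N+1}$, put

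$$p_0=-\sum_{j=1}^Ne_j,\qquad p_j=e_j+c_je_{N+1},\qquad p_{N+j}=e_j-c_je_{N+1}\quad(1\le j\le N).$$

Let $e'_0,\dots,e'_{2N}$ be the standard basis of $\mathbb R^{2N+1}$. In $\mathbb R^{N+1}\times\mathbb R^{2N+1}$, define

$$\bar x=\big(p_0,\tfrac{N-1}2e'_0\big),\qquad a_i=(p_i,e'_i)\quad(1\le i\le2N),\qquad Q=\operatorname{diag}(0,\mathrm{Id}),$$

$$q=-Q\bar x,\qquad\bar r=\tfrac{N+1}2=\|\bar x\|,\qquad\bar b_i=-a_i^T\bar x.$$

All constraints are active, and the second blocks of their gradients give LICQ. The point $\bar x$ is a global minimizer with $\bar\lambda=0$. Thus $P=\emptyset$, $H=Q$, and (C1) holds.

A nonempty $J$ is admissible exactly when it is the support of a vector $\nu\ge0$ with $\sum_i\nu_ip_i=0$, that is,

$$\nu_j+\nu_{N+j}=\nu_0\quad(1\le j\le N),\qquad\sum_{j=1}^Nc_j(\nu_j-\nu_{N+j})=0. \tag{6.3}$$

Such a set contains $0$ and at least one index from each pair $\{j,N+j\}$. Since $\nu_0>0$, it satisfies the second relation in (6.2). Moreover, $K_J\ne\{0\}$ exactly when the vectors $p_i$, $i\in J$, do not span $\mathbb R^{N+1}$.

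If $J$ contains both indices of some pair, the span of these vectors contains $e_{N+1}$ and hence is all of $\mathbb R^{N+1}$. If $J$ contains exactly one index from each pair, they are $N+1$ dependent vectors and do not span. By (6.3), an admissible set of the latter kind exists exactly when the PARTITION instance has a solution.

By Theorem 6.2(a), the Lipschitz-like property in $(r,b)$ fails exactly in that case. □

Without the ball constraint, Theorem 6.2(b) shows that every convex instance satisfying LICQ is Lipschitz-like in $b$, in agreement with [8]. The hardness in Theorem 6.5(b) therefore comes from adding a single ball.

## 7. Conclusions

Under LICQ, Theorem 4.4 characterizes the Lipschitz-like property of the KKT point set map of a QCQP under right-hand side perturbations, at isolated and nonisolated points alike. Theorems 5.2 and 5.3 show that such perturbations also control the multipliers and the response to changes in the objective. For eTRS the criterion is explicit, and testing it is coNP-complete when the number of linear constraints is part of the input.

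For a general nonconvex QCQP, (C2) remains a local condition on explicit algebraic sets. We have reduced it to linear algebra only for spherical and linear constraints and for convex problems. A characterization without LICQ is not obtained here, and Example 5.4(b) shows that the link with full stability can then fail.
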